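# Decentralized Stochastic Variational Inequalities beyond Mean-Square Lipschitzness

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal decentralized methods solve strongly monotone finite-sum variational inequalities with $\mathcal O((n+\sqrt n\,\bar L_2/\mu)\log\frac1\varepsilon)$ evaluations per worker, where $\bar L_2$ is the mean-square Lipschitz constant of the $n$ local components. We ask whether $\bar L_2$ can be replaced by the smaller $p$-th mean constant $\bar L_p$, $1\le p<2$.

In general it cannot. On ill-conditioned problems, every randomized algorithm needs $n^{1/p}(\bar L_p/\mu)\log\frac1\varepsilon$ evaluations in total, up to a factor $\mathcal O(\sqrt{\log(\bar L_p/\mu)})$. For a bounded number of workers this is tight up to that factor.

If the components are monotone, the exponent $1/p$ can be reduced to $2/(p+2)$. It can be reduced to $1/2$ if they are also affine or their resolvents are available. Our algorithm keeps the optimal communication complexity. These upper bounds hold up to logarithmic factors and additive terms polynomial in the numbers of workers and components. The exponent $2/(p+2)$ comes from a sharp inequality for families of monotone maps.

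## 1 Introduction

Variational inequalities (VIs) give a common language for minimization, saddle point and equilibrium problems. In learning applications the operator is usually a sum over workers, and each worker's operator is an average over its data. The cost of a method then has two parts: communication rounds and evaluations of single components.

Kovalev et al. [14] matched upper and lower bounds for both parts in the strongly monotone case. The leading communication term is $\sqrt\chi L/\mu$ on fixed networks and $B\chi L/\mu$ on time-varying ones. The local term is $n+\sqrt n\,\bar L_2/\mu$. Thus the constant $L$ of a worker's whole operator governs communication, and the mean-square constant $\bar L_2$ of its components governs computation.

### 1.1 The role of the second moment

Variance reduction estimates $F(u)-F(v)$ by $(F_i(u)-F_i(v))/(n\pi_i)$, where $i$ is drawn from a distribution $\pi$. For uniform $\pi$, the second moment is at most $\bar L_2^2\|u-v\|^2$. The best $\pi$ for a given pair $(u,v)$ is proportional to $\|F_i(u)-F_i(v)\|$. It gives $\bar L_1^2\|u-v\|^2$, where $\bar L_1$ is the mean Lipschitz constant. This constant can be $\sqrt n$ times smaller than $\bar L_2$.

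Distributions that depend on the iterates are known to help in matrix games [7]. After tuning, that specialized method outperforms the general one in the experiments of [14]. For a black-box operator, however, computing the best $\pi$ takes a full pass over the data. This leads to our question.

> *How much of the local complexity bound survives when the mean-square assumption is weakened to a lower moment, if the algorithm may sample in any way it likes?*

### 1.2 Our contributions and related work

Write $\kappa_p=\bar L_p/\mu$. Table 1 summarizes the results.

**(a) Lower bound.** Comparing norms turns the bound of [14] into $n+n^{1/p}\kappa_p$. We show that **for a bounded number of workers and large $\kappa_p$, no randomized algorithm improves on this by more than a factor $\mathcal O(\log^{1/p-1/2}\kappa_p)$**. At $p=1$, randomization therefore gives no polynomial gain over full passes.

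The lower bounds of [11, 14, 20] concern $p=2$ or individually Lipschitz components, and they use span methods and affine examples. Our example is nonlinear. As in [14], each worker's operator is strongly monotone, but its components need not be monotone. The idea of placing noise only at the end of a chain comes from Arjevani et al. [2]. Hiding the chain at random follows [6, 19]. The new difficulty is that monotonicity leaves very little room for the cut-offs used in those constructions.

**(b) Faster algorithm for monotone components.** We show that **monotonicity of the components lowers the exponent for every $p<2$**, without increasing the leading communication term beyond logarithmic factors.

Earlier black-box bounds depend on individual Lipschitz constants or on the second moment under one fixed distribution [1, 9, 16]. Online importance sampling likewise competes with the best fixed distribution [3]. Under our assumption no good fixed distribution need exist (Example 1).

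Our method is a randomized form of projective splitting [10, 13], related to Point-SAGA [8]. It uses the relative error criterion of [18] and enlargements of monotone operators [4]. Its sampling weights are read from the dual variables.

**(c) An inequality for monotone maps.** We bound the oscillation of monotone maps when each map is moved in its own worst direction. **The exponent $2/(p+2)$ in this inequality is sharp**, even for gradients of convex functions. For linear maps the exponent is $1/2$, by the classical random-sign argument of Orlicz [15].

**Table 1.** Leading terms of the local complexity, omitting $\log\frac1\varepsilon$. The lower bounds are read for a bounded number $M$ of workers. Theorem 4.2 also has an additive term $Mn^3$.

| Components | Access | Bound | Reference |
|---|---|---|---|
| arbitrary | values | $\mathcal O(n^{1/p}\kappa_p)$ | [14] and (3) |
| arbitrary | values, any algorithm | $\Omega(n^{1/p}\kappa_p/\log^{1/p-1/2}\kappa_p)$ | **Theorem 3.2** |
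| monotone | values | $\tilde{\mathcal O}(n^{2/(p+2)}\kappa_p)$ | **Theorem 4.2** |
| monotone | values and resolvents | $\tilde{\mathcal O}(\sqrt n\,\kappa_1)$ | **Theorem 4.2** |
| monotone, affine | values | $\tilde{\mathcal O}(\sqrt n\,\kappa_1)$ | **Theorem 4.2** |
| monotone, affine | span methods | $\Omega(\sqrt n\,\kappa_p)$ | [11] and (3) |

## 2 Problem Setup and Assumptions

Norms are Euclidean unless marked otherwise. We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Throughout, $p\in[1,2]$.

### 2.1 Decentralized variational inequalities

Let $g$ be proper, closed and convex, with a free proximal operator. We seek $z^*\in\mathbb R^d$ with

$$0\in F(z^*)+\partial g(z^*),\qquad F=\frac1M\sum_{m=1}^MF_m,\qquad F_m=\frac1n\sum_{i=1}^nF_{m,i}.\tag{1}$$

Worker $m$ holds $F_{m,1},\dots,F_{m,n}$. This is the problem of [14] with $g$ rescaled. A bound $R\ge\|z^*\|$ is given. An $\varepsilon$-solution is a point $\hat z$ with $\|\hat z-z^*\|^2\le\varepsilon$, and we always take $\varepsilon\le R^2/100$.

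### 2.2 Assumptions

**Assumption 2.1.** Each $F_m$ is $L$-Lipschitz and $\mu$-strongly monotone, with $\mu>0$.

**Assumption 2.2 ($p$-th mean Lipschitzness).** For all $m$ and all $u,v\in\mathbb R^d$,

$$\Big(\frac1n\sum_{i=1}^n\|F_{m,i}(u)-F_{m,i}(v)\|^p\Big)^{1/p}\le\bar L_p\|u-v\|.\tag{2}$$

The smallest valid constants satisfy

$$L\le\bar L_1\le\bar L_p\le\bar L_2\le n^{1/p-1/2}\bar L_p.\tag{3}$$

Our upper bounds also use the following assumption. It holds, for example, when every summand is a smooth convex-concave function.

**Assumption 2.3.** Each $F_{m,i}$ is monotone.

**Example 1.** Let $M=1$ and $\mu\le1$, and let $J$ rotate $\mathbb R^2$ by a right angle. Put
$$F_i(z)=\mu z+Jz+n\min\{(z_1-i)_+,1\}\,e_1.$$
These maps are monotone. Their nonlinear terms vary on disjoint intervals, so $\bar L_1\le3$. Every distribution has some $\pi_i\le1/n$, and on the $i$-th interval its second-moment constant is at least $\sqrt n$. Bounds based on that constant therefore give only $n/\mu$.

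### 2.3 Communication

As in the oracle model of [14], neighbors may share their memories in each round. An *exchange* delivers a message from every worker to every other worker. We write $D$ for the number of rounds this takes.

With the characteristic number $\chi$ of [14], we have $D=\mathcal O(\sqrt\chi\log 2M)$ on fixed networks and $D=\mathcal O(B\chi\log2M)$ on $B$-connected time-varying networks. Indeed, that many rounds of Chebyshev gossip [17], or of plain gossip in the second case, produce a matrix at distance less than $1/M$ from $\frac1M\mathbf 1\mathbf 1^\top$. All entries of such a matrix are nonzero. Workers share a random seed.

## 3 Lower Bounds

**Definition 3.1 (Oracle).** A query $(m,i,z)$ returns $F_{m,i}(z)$. The queries and the output may be arbitrary measurable functions of a random seed and of all earlier answers in the network.

There is no span restriction or prescribed sampling rule, and communication is free.

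**Theorem 3.2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $\kappa_p\ge2$, and suppose that

$$Q:=\min\Big\{\frac L\mu,\ \frac{n^{1/p-1}\kappa_p}{(\log_2\kappa_p)^{1/p-1/2}}\Big\}\ge92.$$

Let $d$ be sufficiently large. For every algorithm that makes at most $c\,nQ\ln(R^2/\varepsilon)$ queries in total, there is a problem (1) with $g=0$, satisfying Assumptions 2.1 and 2.2, on which it returns an $\varepsilon$-solution with probability less than $1/2$.

The proof is in Appendix A. The extragradient method uses $\mathcal O(n\frac L\mu\log\frac1\varepsilon)$ evaluations per worker. By (3), the method of [14] uses $\mathcal O((n+n^{1/p}\kappa_p)\log\frac1\varepsilon)$. This gives the following.

**Corollary 3.3.** In the setting of Theorem 3.2, with $M$ bounded and $\varepsilon\to0$, the optimal local complexity is

$$\min\Big\{n\frac L\mu,\ n^{1/p}\frac{\bar L_p}\mu\Big\}\log\frac1\varepsilon$$

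up to a factor $\mathcal O(\log^{1/p-1/2}\kappa_p)$.

## 4 Algorithms for Monotone Components

### 4.1 An inequality for monotone maps

Define the oscillation of a map $B$ by
$$\omega(B;z,s)=\max_{\|v\|\le s}\|B(z+v)-B(z)\|.$$
Assumption 2.2 controls a displacement shared by all components. To approximate resolvents, we need to displace each component differently.

**Theorem 4.1.** Let $F_1,\dots,F_n$ be monotone and satisfy (2). Then, for all $z$ and $s$,

$$\Big(\frac1n\sum_{i=1}^n\omega(F_i;z,s)^2\Big)^{1/2}\le65\,n^{2/(p+2)}\bar L_p\,s.\tag{4}$$

For every $n$ and $p$, there are gradients of convex functions for which the left side is at least $\frac1{10}n^{2/(p+2)}\bar L_ps>0$. For affine maps, the left side is at most $\sqrt n\,\bar L_1s$.

The proof is in Appendix B.

### 4.2 The method

We describe one *stage*. It receives a point $x$ and a bound $R\ge\|x-z^*\|$, and approximates the zero $z^\circ$ of $F+\partial g+\mu(\cdot-x)$. After translating and rescaling, we take $x=0$ and $R=\bar L_p=1$. Define

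$$B_{m,i}(z)=\frac{F_{m,i}(z)-F_{m,i}(0)}n,\qquad A(z)=F(0)+\mu z+\partial g(z).$$

The method has a parameter $\gamma\in[1,\sqrt n]$ with $\gamma L\ge1$.

**State.** Worker $m$ stores a point $z_m$, dual vectors $y_{m,0},\dots,y_{m,n}$ with zero sum, and weights $k_{m,i}\ge1$. Index $0$ stands for communication and has the fixed weight $k_{m,0}=\gamma L$. The stepsizes are $\eta_{m,i}=\gamma/k_{m,i}$. We measure the state in the norm

$$\|(z_m,y_m)\|_m^2=\|z_m\|^2+\sum_{i=0}^n\eta_{m,i}^2\|y_{m,i}\|^2.$$

**Cuts.** Fix $\delta>0$ and $i\ge1$, and drop the indices $m,i$. A *cut* is a pair $d=\eta(b-y)$, $e=z-w$, where $(w,b)$ and some $\sigma\ge0$ satisfy

$$\eta\langle b-B(u),w-u\rangle\ge-\sigma\quad\text{for all }u,\tag{5}$$

$$E:=\|d-e\|^2+2\sigma\le\tfrac14\max\{\nu,\delta\}^2,\qquad\nu^2:=\|d\|^2+\|e\|^2.\tag{6}$$

The resolvent $w=(I+\eta B)^{-1}(z+\eta y)$, with $b=B(w)$, gives a cut with $E=0$. Lemma C.2 computes a cut from operator values alone.

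For $i=0$, all workers use

$$w=(I+A/L)^{-1}\Big(\frac1M\sum_m(z_m+y_{m,0}/L)\Big),\qquad d=e=z_m-w.\tag{7}$$

This takes one exchange and one proximal step.

**Algorithm 1 (one stage).**

1. **Parameters:** $\gamma$, a horizon $T\ge\gamma^2$, $\delta=T^{-1/2}$ and $S=38n$.
2. **Initialization:** set $z_m=0$, $y_m=0$ and $k_{m,i}=1$ for $i\ge1$. Start a phase.
3. **For** $t=1,\dots,T$:
   - (a) If a phase is starting, compute the cuts for all $m$ and all $i\ge0$. Set $V=\max\{1/\gamma,\max_{m,i}\nu_{m,i}\}$ and $\alpha=1/(15\gamma V)$.
   - (b) With probability $\gamma L/S$, all workers select $i=0$. Otherwise, worker $m$ selects $i\ge1$ with probability $k_{m,i}/(S-\gamma L)$, and is idle with the remaining probability.
   - (c) Each active worker computes its cut and sets $z_m\leftarrow z_m-\alpha d$ and $y_{m,i}\leftarrow y_{m,i}+\alpha e/\eta_{m,i}$. It then projects $y_m$ onto $\{\sum_jy_{m,j}=0\}$ in the norm $\|\cdot\|_m$.
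   - (d) *Promotion.* For every $m$ and $j\ge1$ with $\gamma^2\|y_{m,j}\|>k_{m,j}^{3/2}$, multiply $k_{m,j}$ by $4$.
   - (e) *Reset.* If $\sum_{j\ge1}(k_{m,j}-1)>36\gamma^2$, set $y_m=0$ and $k_{m,j}=1$ for all $j\ge1$.
   - (f) Start a new phase if a promotion occurred, or if some worker's state is at distance at least $1/\gamma$ from its value at the start of the phase.
4. **Output** the point (7) at the beginning of a uniformly random step.

Step (e) keeps $\sum_{i\ge0}k_{m,i}\le S$, so step (b) is well defined. Step (f) does not need an exchange at every iteration, as Appendix C explains.

The method has a simple motivation. Its distance to the solution involves only the dual values $B_{m,i}(z^\circ)$, and their norms sum to at most one over $i$. Promotions find the few large ones. The relaxation $\alpha$ prevents a dual vector from growing faster than its weight can follow.

**Theorem 4.2 (Upper bound).** Let Assumptions 2.1–2.3 hold, and put $\Gamma=\log(R^2/\varepsilon)\log\log(R^2/\varepsilon)$. Algorithm 1 with restarts, or the extragradient method when $L$ is small enough, finds an $\varepsilon$-solution with probability at least $2/3$. It uses

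$$\mathcal O\Big(D\Big(\frac L\mu+Mn^2\Big)\Gamma\Big)$$

communication rounds. The number of oracle calls per worker is as follows.

1. With component values only, it is
$$\mathcal O\big((n^{2/(p+2)}\kappa_p+Mn^3)\,\Gamma\log(2Mn\kappa_p)\big).$$
2. If the components are affine, or their resolvents can be queried at unit cost, it is
$$\mathcal O\big((\sqrt n\,\kappa_1+Mn^3)\,\Gamma\log(2Mn\kappa_1)\big).$$

The proof is in Appendix C.

### 4.3 Discussion

Take $p=1$, bounded $M$, $L=\bar L_1$, and $\kappa_1=n^a$ for a fixed $a\ge5/2$. Up to logarithms, arbitrary components need $n\kappa_1$ evaluations, while monotone components need at most $n^{2/3}\kappa_1$ with the same oracle. Affine monotone components need at most $\sqrt n\,\kappa_1$. In particular, examples with convex-concave quadratic components cannot prove Theorem 3.2.

Three questions remain open:

- For nonlinear monotone components without resolvents, the exponent is known only to lie between $1/2$ (for span methods) and $2/(p+2)$. Sharpness of (4) limits our analysis, but it is not an oracle lower bound.
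- Theorem 3.2 counts queries in the whole network. It does not determine the best dependence on $M$.
- We do not know whether the logarithm in Theorem 3.2 is needed, or how far the additive terms in Theorem 4.2 can be reduced.

# Supplementary Materials

## A Proof of Theorem 3.2

We build a contraction that reveals its fixed point one coordinate at a time. We then split it so that only one component can reveal each coordinate. Once a coordinate is present in the query, all components share its link. Few links are private at any one point, which keeps $\bar L_p$ small.

All workers receive the same components, so we omit $m$. Put

$$s=\frac{23}Q\le\frac14,\qquad h=\frac\mu s,\qquad\theta=1-2s,\qquad k=\Big\lfloor\frac{\ln(R^2/(4\varepsilon))}{12s}\Big\rfloor.$$

Since $\varepsilon\le R^2/100$, we have $k\ge1$ and $k\ge\ln(R^2/\varepsilon)/(48s)$. Let $a_j=\theta^{2j}$ for $j\in[2k]$. By rescaling the variable, we may assume $R=\|a\|$.

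### A.1 The chain

For $x\in\mathbb R^{2k}$, put $u_0=0$ and $u_l=(a_l-x_l)_+$. Define

$$T_j(x)=\Big(a_j-\theta u_{j-1}-s^2\sum_{l<j}\theta^{j-l}u_l\Big)_+,$$

$$G_j(x)=\max_{l\ge j}(x_l-sa_l)_+,\qquad H_j(x)=\big(T_j(x)-2G_j(x)\big)_+.$$

Then $T(a)=a$ and $0\le T_j\le a_j$. By Young's convolution inequality, $T$ is Lipschitz with constant $\theta+s^2/(1-\theta)\le1-s$. For $j\ge2$, the bound $u_{j-1}\ge a_{j-1}-x_{j-1}$ gives

$$T_j(x)\le\theta\,(x_{j-1}-2sa_{j-1})_+.\tag{8}$$

**Lemma A.1.** For all $x,x'$,
$$\|H(x)-H(x')\|_2\le3\|x-x'\|,\qquad\|H(x)-H(x')\|_p\le3\big(8\log_2\tfrac1s\big)^{1/p-1/2}\|x-x'\|.$$

*Proof.* Fix $x$, and let $j_1<\dots<j_N$ be the indices with $H_j(x)>0$. We first bound $N$, assuming $N\ge1$.

We have $G_{j_1}<a_{j_1}/2$. Hence $x_{j_1}<(\frac12+s)a_{j_1}$ and $u_{j_1}>a_{j_1}/4$. For $t\ge2$, positivity of $T_{j_t}$ requires
$$a_{j_t}>\tfrac14s^2\theta^{j_t-j_1}a_{j_1}.$$
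Therefore $\theta^{j_t-j_1}>s^2/4$ and $a_{j_t}>s^4a_{j_1}/16$. Using (8), we obtain

$$G_{j_{t-1}}\ge x_{j_t-1}-sa_{j_t-1}\ge T_{j_t}+sa_{j_t-1}>2G_{j_t}+\frac{s^5a_{j_1}}{16}.\tag{9}$$

Iterating (9) gives $(2^{N-1}-1)s^5/16<1/2$. Thus $N\le8\log_2(1/s)$.

All the functions involved are continuous and piecewise affine. Consider their derivatives along a line with direction $v$, at a point where these derivatives exist. If $H_j=0$ there, then $H_j'=0$, since $H_j\ge0$. Otherwise $H_j'=T_j'-2G_j'$.

By (9), $G_{j_t}>G_{j_{t+1}}$. So near this point, $G_{j_t}$ depends only on the coordinates in $[j_t,j_{t+1})$, where $j_{N+1}=2k+1$. These intervals are disjoint, and hence $\sum_t(G_{j_t}')^2\le\|v\|^2$.

It follows that $\|H'\|_2\le3\|v\|$. Since $H'$ has at most $N$ nonzero entries, $\|H'\|_p\le3N^{1/p-1/2}\|v\|$. Integrating along the segment proves both claims. ∎

### A.2 The components

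Draw $i_1,\dots,i_{2k}$ uniformly from $[n]$ and $c_1,\dots,c_{2k}$ uniformly from $[d_0]$, all independently. Let $d\ge2kd_0$, and mark $2k$ disjoint blocks of $d_0$ coordinates.

Let $U$ be the isometry sending the $j$-th basis vector of $\mathbb R^{2k}$ to the $c_j$-th basis vector of block $j$. Let $\Pi$ be the projection onto the ball of radius $R$. Define

$$T^{(i)}_j=T_j-H_j+n\,\mathbf 1\{i=i_j\}H_j,\qquad F_i(z)=h\big(z-UT^{(i)}(U^\top\Pi z)\big).$$

The average operator is $F(z)=h(z-UT(U^\top\Pi z))$. It is strongly monotone with constant $hs=\mu$ and Lipschitz with constant $2h\le L$. It vanishes at $z^*=Ua$.

Apply Minkowski's inequality, the bound $\|\cdot\|_2\le\|\cdot\|_p$ on each set $\{j:i_j=i\}$, and Lemma A.1. The constant in (2) is then at most

$$5h+3hn^{1-1/p}\big(8\log_2\tfrac1s\big)^{1/p-1/2}\le23hn^{1-1/p}\big(\log_2\tfrac1s\big)^{1/p-1/2}\le\bar L_p.$$

The last step uses $23h=\mu Q$ and $1/s\le\kappa_p$. Thus Assumptions 2.1 and 2.2 hold.

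### A.3 Progress of an algorithm

Suppose that $x_l\le sa_l$ for all $l>r$. Then $G_j(x)=0$ for $j>r$. By (8), $T_j(x)=0$ for $j>r+1$. Consequently:

- $T^{(i)}(x)$ is unchanged if we set $x_l=0$ for all $l>r$;
- $T^{(i)}_j(x)=0$ for all $j>r$, except possibly when $j=r+1$ and $i=i_{r+1}$.

Run the algorithm against an auxiliary oracle with a counter $r$, initially $0$. On a query $(i,z)$, this oracle evaluates the formula for $F_i(z)$ after zeroing the coordinates of $x=U^\top\Pi z$ beyond $r$. It then increases $r$ by one if $r<2k$ and $i=i_{r+1}$.

Call a query, or the output, *bad* if $x_l>sa_l$ for some $l>r$. If no query is bad, this run agrees with the run against the true oracle.

When the counter equals $r$, the history is independent of $(c_l)_{l>r}$. At most $R^2/(sa_{2k})^2$ coordinates of $\Pi z$ exceed $sa_{2k}$. Each query, and the output, is therefore bad with probability at most $R^2/(s^2a_{2k}^2d_0)$. Suppose there are at most $nk/16$ queries. For large $d_0$, the probability that anything is bad is at most $1/8$.

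While the counter stays at $r$, the answers do not depend on $i_{r+1}$. So the counter leaves $r$ within $n/8$ queries with probability at most $1/8$. To reach $k$ within $nk/16$ queries, this must happen for at least half of the values $r=0,\dots,k-1$. By Markov's inequality, that has probability at most $1/4$.

With probability at least $5/8$, the output therefore satisfies $(U^\top\Pi\hat z)_l\le a_l/4$ for all $l>k$. Since $\Pi z^*=z^*$ and $\theta\ge e^{-3s}$,

$$\|\hat z-z^*\|^2\ge\frac9{16}\sum_{l>k}a_l^2\ge\frac9{32}\theta^{4k}R^2>\frac14e^{-12sk}R^2\ge\varepsilon.$$

By averaging, some fixed instance has failure probability at least $5/8$. Finally, $nk/16\ge nQ\ln(R^2/\varepsilon)/(16\cdot48\cdot23)$. ∎

## B Proof of Theorem 4.1

**Part 1: the inequality.** Assume $z=0$ and $F_i(0)=0$. Put
$$\Lambda=n^{1/p}\bar L_p,\qquad\beta=\frac1p-\frac2{p+2}\in\big[0,\tfrac13\big],\qquad\omega_i=\omega(F_i;0,s).$$
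Choose $u_i$ with $\|u_i\|\le s$ and a unit vector $e_i$ such that $\langle F_i(u_i),e_i\rangle=\omega_i$. Set $v_i=u_i+se_i$, so that $\|v_i\|\le2s$.

Fix a set $I$ of $N$ indices. Put $k=\frac12N^{2/(p+2)}$ and $q=k/N\le\frac12$. Let $\xi_j$, $j\in I$, be independent, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. Define
$$Z=\sum_{j\in I}\xi_jv_j,\qquad\zeta_i=Z-\xi_iv_i.$$
Then $\mathbb E\zeta_i=0$ and $\mathbb E\|Z\|^2\le4ks^2$.

Apply monotonicity first to $u_i$ and $v_i+\zeta_i$, and then to $v_i+\zeta_i$ and $2\zeta_i$:

$$\begin{aligned}
s\omega_i&\le\mathbb E\langle F_i(v_i+\zeta_i),se_i+\zeta_i\rangle\\
&\le\mathbb E\langle F_i(v_i+\zeta_i),se_i+v_i\rangle+\mathbb E\langle F_i(2\zeta_i),\zeta_i-v_i\rangle\\
&\le3s\,\mathbb E\|F_i(v_i+\zeta_i)\|+\mathbb E\big[\|F_i(2\zeta_i)\|(\|\zeta_i\|+2s)\big].
\end{aligned}\tag{10}$$

For the first term, condition on $\xi_i=1$ and use (2):
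$$\frac q2\sum_{i\in I}\mathbb E\|F_i(v_i+\zeta_i)\|^p\le\mathbb E\sum_{i\in I}\|F_i(Z)\|^p\le(2\Lambda\sqrt k\,s)^p.$$
Hence the average of $\mathbb E\|F_i(v_i+\zeta_i)\|$ over $I$ is at most $4\Lambda k^{1/2-1/p}s\le4\sqrt2\,\Lambda N^{-\beta}s$.

For the second term, condition on $\xi_i=0$, which has probability at least $1/2$. The average of this term over $I$ is at most
$$2N^{-1/p}\Lambda\,\mathbb E\big[2\|Z\|(\|Z\|+2s)\big]\le16N^{-1/p}\Lambda(k+\sqrt k)s^2\le20\Lambda N^{-\beta}s^2.$$

By (10), the average of $\omega_i$ over $I$ is at most $37\Lambda N^{-\beta}s$. The same bound therefore holds for the $N$-th largest $\omega_i$. Since $\sum_{N\le n}N^{-2\beta}\le3n^{1-2\beta}$ and $37\sqrt3\le65$, we obtain (4).

**Part 2: sharpness.** Now let $k=n^{2/(p+2)}$. On $\mathbb R^n$, put
$$f_i(v)=\sqrt{a^2+b^2},\qquad a=v_i^2,\qquad b=\|v\|^2/k.$$
Each $f_i$ is convex, continuously differentiable and homogeneous of degree two. For $v\ne0$,
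$$\nabla^2f_i=\frac a{f_i}\nabla^2a+\frac b{f_i}\nabla^2b+\frac{cc^\top}{f_i^3},\qquad c=b\nabla a-a\nabla b.$$

Let $\theta_i=a/f_i$. Then $\theta_i\le1$ and $\sum_i\theta_i\le k$. Moreover, $\|b\nabla a\|^2\le4\theta_if_i^3$ and $\|a\nabla b\|^2\le4\theta_if_i^3/k$. For a unit vector $u$, these bounds give
$$\|\nabla^2f_i(v)u\|\le10\theta_i|u_i|+8\theta_ik^{-1/2}+2/k.$$

By Hölder's inequality, the $\ell_p$ norm of the right side over $i$ is at most
$$18k^{1/p-1/2}+2n^{1/p}/k=20n^{1/p}/k.$$
Thus the maps $\nabla f_i$ satisfy (2) with $\bar L_p=20/k$. On the $i$-th axis $f_i(v)\ge v_i^2$, so homogeneity gives $\omega(\nabla f_i;0,s)\ge2s=\frac1{10}k\bar L_ps$.

**Part 3: affine maps.** Let $A_i$ be the linear parts. Choose unit vectors $v_i$ with $\|A_iv_i\|=\|A_i\|$, and put $Z=\sum_j\pm\|A_j\|v_j$ with independent uniform signs. Jensen's inequality gives $\mathbb E\|A_iZ\|\ge\|A_i\|^2$. Therefore
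$$\sum_i\|A_i\|^2\le n\bar L_1\,\mathbb E\|Z\|\le n\bar L_1\Big(\sum_i\|A_i\|^2\Big)^{1/2},$$
which is the claim. ∎

## C Proof of Theorem 4.2

We use the normalization of Section 4.2, in which $\kappa_p=1/\mu$. In case 1, take $\gamma=n^{p/(p+2)}$. In case 2, take $p=1$ and $\gamma=\sqrt n$. In both cases the claimed leading term is $n/(\gamma\mu)$.

If $\gamma L<1$, use the extragradient method [12] with exact averaging. It halves the distance to the solution in $\mathcal O(L/\mu)$ exchanges and $\mathcal O(nL/\mu)=\mathcal O(n/(\gamma\mu))$ calls per worker. From now on, assume $\gamma L\ge1$.

### C.1 Computing cuts

For $i\ge1$, define the *residual*
$$r=\|z-(I+\eta B)^{-1}(z+\eta y)\|.$$
For $i=0$, put $r=\|z_m-w\|$ with $w$ from (7). Write $\hat r=\max\{r,\delta\}$. We use the standard facts that a resolvent $J$ and the map $I-J$ are nonexpansive [5].

**Lemma C.1.** Condition (5) implies $|\nu-\sqrt2\,r|\le\sqrt E$. Hence every cut satisfies
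$$\nu\le3\max\{r,\delta\},\qquad r\le2\max\{\nu,\delta\}.\tag{11}$$

*Proof.* Let $w^*$ be the exact resolvent point, and put $e^*=z-w^*=\eta(B(w^*)-y)$. Taking $u=w^*$ in (5) gives $\langle d-e^*,e-e^*\rangle\le\sigma$. Thus $\|d-e^*\|^2+\|e-e^*\|^2\le E$. The triangle inequality and (6) give the claims. For $i=0$ we have $\nu=\sqrt2\,r$. ∎

**Lemma C.2.** A cut can be computed with $\mathcal O(K^2)$ values of $B$, where $K=1+\eta\,\omega(B;z,2\hat r)/\hat r$. The procedure need not know $K$.

*Proof.* The map $P(v)=v+\eta(B(z+v)-y)$ is $1$-strongly monotone, and its zero $v^*$ has norm $r$.

For $N=1,2,4,\dots$, put $h=64/N$ and run $v_{t+1}=v_t-hP(v_t)$ from $v_0=0$. Let a bar denote the average over $t=0,\dots,N-1$. Set
$$w=z+\bar v,\qquad b=\overline{B(z+v_t)},\qquad\sigma=\eta\,\overline{\langle B(z+v_t),v_t-\bar v\rangle}.$$
Averaging the monotonicity inequalities gives $\sigma\ge0$ and (5). We stop as soon as (6) holds.

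Suppose $hK^2\le1/128$. If $\|v-v^*\|\le\hat r$, then $\|v\|\le2\hat r$ and $\|P(v)\|\le2K\hat r$. Also,
$$\|v_{t+1}-v^*\|^2\le(1-2h)\|v_t-v^*\|^2+h^2\|P(v_t)\|^2.$$
By induction, all iterates stay within $\hat r$ of $v^*$. Hence $\|d-e\|=\|v_N\|/64\le\hat r/32$. Telescoping $\|v_t-\bar v\|^2$ gives
$$\sigma\le\overline{\langle P(v_t),v_t-\bar v\rangle}\le\frac{\|\bar v\|^2}{128}+2hK^2\hat r^2\le\frac3{64}\hat r^2.$$

Therefore $E\le\hat r^2/9$. By Lemma C.1, $\max\{\nu,\delta\}\ge\hat r$, so (6) holds. The search thus ends with $N=\mathcal O(K^2)$. ∎

### C.2 Phases

Call a phase *slow* if $V>18/\gamma$ and *fast* otherwise. We always have $\alpha\le1/15$, and in fast phases $\alpha\ge1/270$.

**Lemma C.3.** Step (c) moves each worker's state by at most $\alpha\nu\le1/\gamma$. At every step of a slow phase, some $(m,i)$ has $\alpha\nu_{m,i}^2\ge1/(120\gamma^2)$.

*Proof.* At the beginning of any step, each state is within $1/\gamma$ of its value at the start of the phase, and the weights are unchanged. By nonexpansiveness, each residual has changed by at most $(1+\sqrt2)/\gamma\le3/\gamma$.

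Since $\delta\le1/\gamma\le V$, (11) gives $r\le2V$ at the start of the phase. Throughout the phase, $r\le5V$ and $\nu\le15V$. The projection in step (c) does not lengthen the move. This proves the first claim.

In a slow phase, the index attaining $V$ starts with $r\ge V/3$. It keeps $r>V/6$ throughout, so (11) gives $\nu>V/12$. Thus $\alpha\nu^2\ge V/(2160\gamma)\ge1/(120\gamma^2)$. ∎

By the first claim, step (c) changes $\gamma^2\|y_{m,j}\|$ by at most $k_{m,j}$. For $j\ge1$, induction now gives $\gamma^2\|y_{m,j}\|\le k_{m,j}^{3/2}$ before step (c), and

$$\gamma^2\|y_{m,j}\|\le2k_{m,j}^{3/2}\tag{12}$$

at all times.

### C.3 The Lyapunov function

Strong monotonicity of $F$ gives $\|z^\circ-z^*\|\le\frac12$. Nonexpansiveness of $I-J$ gives $\|z^\circ\|\le1$. Put $y^\circ_{m,i}=B_{m,i}(z^\circ)$ for $i\ge1$, and $y^\circ_{m,0}=-\sum_{i\ge1}y^\circ_{m,i}$. Then

$$\sum_{i\ge1}\|y^\circ_{m,i}\|\le1,\qquad\|y^\circ_{m,0}\|\le L,\qquad\frac1M\sum_my^\circ_{m,0}\in A(z^\circ).$$

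Let $\psi_{m,0}=\|y_{m,0}-y^\circ_{m,0}\|^2/L^2$. For $i\ge1$, omitting indices on the right, define

$$\psi_{m,i}=\frac{\gamma^2}{k^2}\big(\|y\|^2-2\langle y,y^\circ\rangle\big)+\frac{8\|y^\circ\|}{\sqrt k}+\frac{k-1}{4\gamma^2}.$$

By (12), $\psi_{m,i}\ge(k-1)/(4\gamma^2)$. Hence

$$\Psi=\frac1M\sum_m\Big(\|z_m-z^\circ\|^2+\sum_{i\ge0}\psi_{m,i}\Big)$$

is nonnegative. Initially it is at most $10$.

**Lemma C.4.** Let $w_t$ be the point (7) at the beginning of step $t$. Let $\nu_m^t$ be the value of $\nu$ for the cut used by worker $m$, or $0$ if it is idle. Let $N_{\rm pr}$ be the number of promotions. Then

$$\mathbb E\Big[\sum_{t=1}^T\Big(\frac{\alpha_t}{2M}\sum_m(\nu_m^t)^2+\frac{2\alpha_t\gamma\mu}S\|w_t-z^\circ\|^2\Big)+\frac{3N_{\rm pr}}{16M\gamma^2}\Big]\le11.\tag{13}$$

*Proof.* **Part 1: step (c).** The weights are fixed during this step. So $\Psi$ differs by a constant from the average squared distance of the states to $(z^\circ,y_m^\circ)$. The projection cannot increase these distances.

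Suppose a worker selects $i\ge1$, and write $\tilde z=z_m-z^\circ$ and $\tilde y=y_{m,i}-y^\circ_{m,i}$. Taking $u=z^\circ$ in (5) gives
$$\langle d+\eta\tilde y,\tilde z-e\rangle\ge-\sigma.\tag{14}$$
Since $2(\langle d,e\rangle-\sigma)=\nu^2-E$, the worker's squared distance changes by at most

$$\begin{aligned}
-2\alpha\big(\langle d,\tilde z\rangle-\eta\langle e,\tilde y\rangle\big)+\alpha^2\nu^2
&\le-\alpha(\nu^2-E)+\alpha^2\nu^2+2\alpha\eta\langle\tilde y,\tilde z\rangle\\
&\le-\tfrac\alpha2\nu^2+\delta^2+2\alpha\eta\langle\tilde y,\tilde z\rangle.
\end{aligned}\tag{15}$$

For $i=0$, put $b_m=y_{m,0}+L(z_m-w)$. By (7), the average of the $b_m$ lies in $A(w)$. Since $A$ is $\mu$-strongly monotone, the left side of (14), averaged over $m$, is at least $\frac\mu L\|w-z^\circ\|^2$. So (15) holds on average over $m$, with the additional term $-\frac{2\alpha\mu}L\|w-z^\circ\|^2$.

Worker $m$ selects each $i\ge0$ with probability $k_{m,i}/S$, and $k_{m,i}\eta_{m,i}=\gamma$. The last term of (15) therefore has conditional expectation
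$$\frac{2\alpha\gamma}S\Big\langle\sum_{i\ge0}(y_{m,i}-y^\circ_{m,i}),\tilde z\Big\rangle=0.$$

**Part 2: promotions.** At a promotion, $k^{3/2}<\gamma^2\|y\|\le2k^{3/2}$. Replacing $k$ by $4k$ changes $\psi_{m,i}$ by at most
$$\Big(-\frac{15k}{16\gamma^2}+\frac{4\|y^\circ\|}{\sqrt k}\Big)-\frac{4\|y^\circ\|}{\sqrt k}+\frac{3k}{4\gamma^2}\le-\frac3{16\gamma^2}.$$

**Part 3: resets.** Before a reset, $\sum_i\psi_{m,i}>9$. Afterwards the sum is at most $1+8$. So a reset does not increase $\Psi$.

Summing over the steps and using $T\delta^2=1$ proves (13). ∎

### C.4 Accuracy and cost

**Accuracy.** By Lemma C.3 and (13), the expected number of steps in slow phases is at most $2640MS\gamma^2$. By (13), the expected number of steps in fast phases with $\|w_t-z^\circ\|>\frac1{12}$ is $\mathcal O(S/(\gamma\mu))$. Choose

$$T=\Big\lceil C\Big(\frac n{\gamma\mu}+Mn\gamma^2\Big)\Big\rceil$$

with a large absolute constant $C$. The output is then within $\frac1{12}$ of $z^\circ$ with probability at least $7/8$.

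**Number of phases.** Every completed phase ends with a promotion or with a displacement of at least $1/\gamma$. So the number $N_{\rm ph}$ of phases satisfies
$$N_{\rm ph}\le1+N_{\rm pr}+\gamma\sum_t\max_m\alpha_t\nu_m^t.$$
By (13) and the Cauchy–Schwarz inequality,

$$\mathbb EN_{\rm ph}\le1+59M\gamma^2+\gamma\sqrt{22MT}=\mathcal O(T/n+Mn\gamma^2).\tag{16}$$

**Cost of cuts.** With resolvent access, each cut costs one call. In the other two settings, Theorem 4.1 and our choices of $\gamma$ give

$$\gamma^2\sum_{i=1}^n\omega(B_{m,i};z,s)^2\le65^2ns^2\qquad\text{for all }z,s.\tag{17}$$

Lemma C.3 implies $\|z_m\|\le T/\gamma$. Thus, for $i\ge1$,
$$r\le\eta\|B(z_m)-y\|\le T+\sqrt S.$$
The radii $2\hat r$ therefore fall into $\mathcal O(\log T)$ dyadic ranges.

Let $K_{m,i}$ be the quantity in Lemma C.2. Apply (17) at the upper end of each range, and use $k_{m,i}\eta_{m,i}^2\le\gamma^2$. This gives
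$$\sum_{i=1}^nk_{m,i}K_{m,i}^2=\mathcal O(n\log T).$$
Consequently, step (a) costs $\mathcal O(n\log T)$ calls per worker, and step (c) costs $\mathcal O(\log T)$ in conditional expectation.

**Synchronization.** Between two selections of index $0$, the workers run without communicating. A worker pauses when its own state triggers step (f).

At the next selection of index $0$, or at the horizon, the workers exchange their trigger times. If there is a trigger, they discard all steps after the earliest one. They then start the new phase from that step with fresh randomness.

The retained trajectory has exactly the law of Algorithm 1. Since index $0$ has probability at least $1/S$, each phase adds $\mathcal O(1)$ exchanges and, in expectation, $\mathcal O(S)$ discarded steps. The bound on the cost of cuts also applies to the discarded steps.

**Cost of a stage.** By (16), the expected number of calls by each worker is
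$$\mathcal O\big((T+n\,\mathbb EN_{\rm ph})\log T\big)=\mathcal O\Big(\Big(\frac n{\gamma\mu}+Mn^3\Big)\log T\Big).$$
Using $1/\gamma\le L\le1$, the expected number of exchanges is
$$\mathcal O\big(T\gamma L/S+\mathbb EN_{\rm ph}\big)=\mathcal O(L/\mu+Mn^2).$$

We also need to control the largest cost among the workers. By Markov's inequality, the numbers of phases, exchanges and executed steps are all within a constant factor of their bounds with probability at least $15/16$. Stop the stage if any of these budgets is exceeded.

The calls in step (a) are then bounded deterministically. Each cut costs $\mathcal O(n)$ calls, since $K\le1+2\gamma$. Let $N=\Theta(T+Mn^3)$ be the budget of executed steps. A worker's calls in step (c), minus their conditional expectations, form a martingale with variance $\mathcal O(nN\log T)$.

By Chebyshev's inequality and a union bound, some worker exceeds $C'N\log T$ such calls with probability $\mathcal O(Mn/(C'^2N))$. This is at most $1/16$ for a large constant $C'$. Stop the stage in that event too.

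A stage now has deterministic budgets of the stated orders. It returns a point within $\frac1{12}$ of $z^\circ$ with probability at least $3/4$.

**Restarts.** Run $\mathcal O(\log\log(R^2/\varepsilon))$ independent copies of the stage. Select an output that lies within $\frac16$ of more than half of all outputs.

If a majority of the copies succeed, such an output exists, and any such output is within $\frac14$ of $z^\circ$. It is therefore within $\frac34$ of $z^*$. We use it as the next center and multiply the radius by $\frac34$.

After $\mathcal O(\log(R^2/\varepsilon))$ restarts, the radius is at most $\sqrt\varepsilon$. Hoeffding's inequality and a union bound show that all restarts succeed with probability at least $2/3$. The total cost is $\mathcal O(\Gamma)$ times the cost of one stage, and $\log T=\mathcal O(\log(2Mn\kappa_p))$. ∎
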